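# A Short Proof of the Functional Central Limit Theorems for the Shorth Plot

Claude

*Autonomous unpublished manuscript*

**Abstract:** The shorth plot displays the length of the shortest interval that contains a point $x$ and has probability at least $\alpha$. Einmahl, Gantner and Sawitzki proved two functional central limit theorems for its empirical version. They assume a unimodal density that is uniformly continuous on its support, is strictly monotone on either side of a possibly flat top, and has equal limits at the two ends of the support. Both theorems are uniform in $x$. The first keeps $\alpha$ away from 0 and 1; the second covers all $\alpha\in(0,1)$ under two tail conditions. We give a short proof of both, based on a direct comparison of an empirical and a theoretical shortest interval. The only limit theorem used is Donsker's. The proof also shows that one weaker doubling condition can replace the two tail conditions.

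**JEL codes:** C13, C14.

**Key words:** Empirical process, functional central limit theorem, quantile process, shortest interval.

## 1 Introduction

Where a distribution concentrates its mass, a short interval is enough to capture a given probability. The shorth plot of Sawitzki (1994) turns this observation into a diagnostic display that requires no smoothing. Its sampling behavior is not obvious, since every point of the plot is the value of an optimization problem that may have many solutions.

For the shortest interval without a prescribed point, Grübel (1988) obtained a Gaussian limit for the length by compact differentiation. Einmahl and Mason (1992) treated the length as a generalized quantile and allowed flat parts in the density, where the limit can be non-Gaussian. The theory for the shorth plot itself is due to Einmahl, Gantner and Sawitzki (2008), henceforth EGS; see also Einmahl, Gantner and Sawitzki (2010). EGS prove a limit theorem for an auxiliary process of maximal empirical probabilities, invert it with an extension of the lemma of Vervaat (1972), and then handle extreme coverage levels region by region.

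We prove the same theorems without the auxiliary process and without an inversion lemma. Take an empirical shortest interval, and a theoretical shortest interval *of the same length*. The theoretical one has at least as much probability. The empirical one holds at least as many observations, apart from those at the endpoints. These two facts trap the estimation error between two values of the empirical process, and compactness shows that both values have the same limit. The argument does not change when $x$ escapes into a tail or $\alpha$ tends to 0 or 1. For such $\alpha$ we need in addition a bound on a ratio of densities, and one bound serves for all $x$ and $\alpha$.

Section 2 states the theorems, and Section 3 illustrates the tail conditions. Section 4 compares the proof with earlier work and identifies the ideas it borrows. The proofs are in Section 5.

We now fix the setting, which is that of EGS. Let $P_n$ be the empirical measure of a random sample $X_1,\ldots,X_n$ from a law $P$ with distribution function $F$ and density $f$. Throughout, $f$ is positive and uniformly continuous on an interval $\mathcal S=(x_*,x^*)$, $-\infty\le x_*<x^*\le\infty$, and vanishes elsewhere. Write $\mathbb I$ for the class of intervals $[a,b]$ with $-\infty<a<b<\infty$, and $|I|$ for the length of $I$.

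**Definition 1** *For $x\in\mathbb R$ and $0<\alpha<1$, the theoretical and empirical lengths of the shorth at $x$ are*
$$S_x(\alpha)=\inf\{|I|: x\in I\in\mathbb I,\ P(I)\ge\alpha\},\qquad S_{n,x}(\alpha)=\inf\{|I|: x\in I\in\mathbb I,\ P_n(I)\ge\alpha\}.$$

## 2 Asymptotic Results

Let $\mathbb I^*=\mathbb I\cup\{\emptyset,\mathbb R\}$. Let $B_P$ be a centered Gaussian process on $\mathbb I^*$ with covariance $P(I\cap I')-P(I)P(I')$, whose paths are bounded and uniformly continuous for the pseudometric $P(I\triangle I')$. By Donsker's theorem and the Skorohod construction, $B_P$ and a sample of each size $n$ can be placed on one probability space so that
$$\sup_{I\in\mathbb I^*}\big|n^{1/2}(P_n(I)-P(I))-B_P(I)\big|\to0\quad\text{a.s.}\tag{1}$$
We work on any such space. The shape of the density is restricted as follows.

**(A)** *For some $y_1\le y_2$ in $[x_*,x^*]$, the restriction of $f$ to $\mathcal S$ increases strictly up to $y_1$, is constant between $y_1$ and $y_2$, and decreases strictly after $y_2$. Moreover, $f(x_*+)=f(x^*-)$.*

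Under (A), the function $g_x=1/S_x'$ exists and is positive on $(0,1)$; this is part of Lemma 1 below. Define
$$Q_{n,x}(\alpha)=g_x(\alpha)\,n^{1/2}\big(S_{n,x}(\alpha)-S_x(\alpha)\big),$$
$$B_x(\alpha)=\sup\{B_P(I): x\in I\in\mathbb I,\ P(I)=\alpha,\ |I|=S_x(\alpha)\}.$$

**Theorem 1** *Let $f$ be as in Section 1 and satisfy (A). For every $0<\eta<1/2$, on the space of (1),*
$$\sup_{x\in\mathbb R}\ \sup_{\eta\le\alpha\le1-\eta}|Q_{n,x}(\alpha)+B_x(\alpha)|\to0\quad a.s.$$

To cover all $\alpha$, EGS impose two tail conditions. The first comes from Csörgő and Révész (1978).

**(B)** *If $f(x_*+)=0$, then $f$ is differentiable on $\mathcal S$, and $F(1-F)|f'|/f^2$ is bounded there by a constant $M$.*

When $f(x_*+)=0$ and $\alpha$ is close to 1, the shortest interval $[a,b]$ of probability $\alpha$ is unique. Let $\lambda_\alpha=F(a)/(1-\alpha)$ be the share of the uncovered mass lying to its left.

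**(C)** *If $f(x_*+)=0$, then $\lambda_\alpha$ has a limit in $(0,1)$ as $\alpha\uparrow1$.*

We use only one consequence of these conditions. Let $h=f\circ F^{-1}$, extended continuously to $[0,1]$, and let $\rho(v)=v\wedge(1-v)$.

**(D)** *For every $K\ge1$ there is a finite $C_K$ such that $h(v)\le C_Kh(w)$ for all $v,w\in[0,1]$ with $\rho(v)\le K\rho(w)$.*

**Theorem 2** *Let $f$ be as in Theorem 1. Assume (B) and (C) or, more generally, (D). Then, on the space of (1),*
$$\sup_{x\in\mathbb R}\ \sup_{0<\alpha<1}|Q_{n,x}(\alpha)+B_x(\alpha)|\xrightarrow{\ \mathbb P\ }0 .$$

Theorem 1, and Theorem 2 under (B) and (C), are the theorems with the same numbers in EGS.

## 3 Examples

### 3.1 Tails of the same order

Condition (D) does not require differentiability. It holds whenever $h$ lies between two positive multiples of $\rho^\kappa$ for some $\kappa>0$. For instance, the Laplace density has $h=\rho$. It satisfies (A) and (D), although its corner at the mode violates (B).

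### 3.2 Tails of different order

Conditions (A) and (B) alone do not give the conclusion of Theorem 2. Choose $h$ smooth and positive on $(0,1)$, strictly increasing up to $1/2$ and strictly decreasing afterwards, with $h(v)=v^2$ and $h(1-v)=v$ for small $v$. Define $F$ by $F^{-1}(v)=\int_{1/2}^v 1/h$. Then (A) and (B) hold, but $\lambda_\alpha\to1$.

Take $u=1/(4n)$, $x=F^{-1}(u)$ and $\alpha=1-2u$. For large $n$, Lemma 1 shows that the theoretical shortest interval is $[F^{-1}(u),F^{-1}(1-u)]$, with
$$S_x(\alpha)=4n+O(\log n),\qquad g_x(\alpha)=1/(4n).$$
Since $\alpha>1-1/n$, the empirical interval covers the whole sample. With probability tending to $1-e^{-1/8}$, the sample has a point above 0 and a point below $F^{-1}(u/2)=-8n+O(1)$. In that case $Q_{n,x}(\alpha)\ge(1-o(1))n^{1/2}$, whereas $B_P$ is bounded.

## 4 Discussion

The only earlier proof we know is that of EGS; the abstract of the 2010 journal version names the same extension of Vervaat's lemma as its tool. The 2008 proof uses seven lemmas, a proposition, a corollary and two quoted facts. Three of the lemmas rely on Einmahl and Mason (1992) for all or part of their proofs.

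Here Lemma 2 and Proposition 1 replace the limit theorem for the auxiliary process, the uniform stability lemma for nearly optimal intervals, and the two inversion lemmas. Lemma 3 replaces separate estimates on six regions of $(x,\alpha)$. Beyond (1), the only probabilistic step is a union bound.

Several ingredients are borrowed. The random coverage level $V$ of Section 5 and the mean value identity (7) are used by EGS, following Einmahl and Mason (1992). EGS also note that theoretical shortest intervals can be nested and that $g_x$ is the density at an endpoint; we prove what we need of this. Inequality (9) is a form of Lemma 1 of Csörgő and Révész (1978). Linear bounds for the empirical distribution function go back to Daniels (1945).

Comparing a perturbed and an unperturbed optimizer is the standard way to differentiate an optimal value; see Danskin (1967) and Cárcamo, Cuevas and Rodríguez (2020). Polonik (1997) links the convergence of empirical minimum volume sets to approximations of their volume process. In general such differentiation is not uniform in a parameter, as Example D of Firpo, Galvao and Parker (2021) shows. It is uniform here because the theoretical optimizers vary continuously with $(F(x),\alpha)$ on the whole *closed* unit square.

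## 5 Proofs

We assume (A) throughout and begin by passing to the probability scale. If $x<x_*$, then $S_x$ and $S_{n,x}$ exceed $S_{x_*}$ and $S_{n,x_*}$ by the same constant $x_*-x$, and the theoretical shortest intervals change only by a $P$-null set. Hence $Q_{n,x}=Q_{n,x_*}$ and $B_x=B_{x_*}$. The case $x>x^*$ is similar. From now on, $x$ is a real number in $[x_*,x^*]$ and $u=F(x)$.

Let $\mathbb J$ be the set of intervals $[s,t]$ with $0\le s\le t\le1$. It is compact under convergence of endpoints. For $I=[s,t]\in\mathbb J$ put
$$L(I)=\int_I\frac{dv}{h(v)}\in[0,\infty].$$
If $s<t$, this equals $F^{-1}(t)-F^{-1}(s)$, where $F^{-1}(0)=x_*$ and $F^{-1}(1)=x^*$. Thus $L$ is continuous, as a map into $[0,\infty]$, at every interval of positive length. Let $G_n$ be the empirical measure of the uniform variables $F(X_i)$, which we now call the observations. With $I$ ranging over $\mathbb J$,
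$$S_x(\alpha)=\inf\{L(I):u\in I,\ |I|\ge\alpha\},\qquad S_{n,x}(\alpha)=\inf\{L(I):u\in I,\ G_n(I)\ge\alpha\}.\tag{2}$$

After discarding a null set, we may assume that (1) holds, that $B_P(\emptyset)=B_P(\mathbb R)=0$, and that for each $n$ the observations are distinct points of $(0,1)$. Put $W_n(I)=n^{1/2}(G_n(I)-|I|)$. By uniform continuity, the map $[s,t]\mapsto B_P([F^{-1}(s),F^{-1}(t)])$, $0<s<t<1$, extends to a continuous function $W$ on $\mathbb J$. This function vanishes on intervals of length 0 or 1. Every member of $\mathbb J$ is a limit of intervals with $0<s<t<1$ that contain the same observations, so (1) gives
$$\sup_{I\in\mathbb J}|W_n(I)-W(I)|\to0.\tag{3}$$

Next we describe the theoretical shortest intervals. Let $p_i=F(y_i)$ and $d=p_2-p_1$. The function $h$ increases strictly on $[0,p_1]$, is constant on $[p_1,p_2]$, decreases strictly on $[p_2,1]$, and has $h(0)=h(1)$. As $\tau$ falls from $\max h$ to $h(0)$, the level set $\{h\ge\tau\}$ grows continuously from $[p_1,p_2]$ to $[0,1]$, and $h=\tau$ at both of its endpoints. For $c,\beta\in[0,1]$ define
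$$J_c(\beta)=\begin{cases}p_1+c(d-\beta)+[0,\beta],&\beta\le d,\\ \text{the level set of length }\beta,&\beta\ge d.\end{cases}$$
For $\beta>0$ these are exactly the intervals of length $\beta$ at whose endpoints $h$ takes equal values. We call them *balanced*. For fixed $c$ they are nested in $\beta$, so their endpoints are 1-Lipschitz in $\beta$. The endpoints are also 1-Lipschitz in $c$.

Let $I_c(u,\beta)$ be the translate of $J_c(\beta)$ by the smallest amount that makes it contain $u$. If $J_c(\beta)$ has left endpoint $a$, then $I_c(u,\beta)$ has left endpoint $(a\vee(u-\beta))\wedge u$. Thus $(c,u,\beta)\mapsto I_c(u,\beta)$ is a continuous map from $[0,1]^3$ to $\mathbb J$. Consequently
$$\overline W(u,\beta)=\max_{0\le c\le1}W(I_c(u,\beta)),\qquad \gamma(u,\beta)=\max\{h(v):v\text{ is an endpoint of }I_0(u,\beta)\}$$
are continuous on $[0,1]^2$. Note that $\gamma(u,\beta)>0$ for $0<\beta<1$, and that $\overline W(u,0)=\overline W(u,1)=0$.

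**Lemma 1** *For $0<\alpha<1$, the first infimum in (2) is attained exactly at the intervals $I_c(u,\alpha)$, $0\le c\le1$. Moreover, $S_x$ is differentiable at $\alpha$, and*
$$B_x(\alpha)=\overline W(u,\alpha),\qquad g_x(\alpha)=\gamma(u,\alpha).$$

**Proof:** The infimum is finite, and shortening an interval strictly reduces a finite value of $L$. So only intervals $[s,s+\alpha]$ compete. For $0<s<1-\alpha$,
$$\frac{d}{ds}L([s,s+\alpha])=\frac1{h(s+\alpha)}-\frac1{h(s)}.$$
If $[a,a+\alpha]$ is balanced and $s\le a$, then $h(s)\le h(a)=h(a+\alpha)$. Unimodality gives
$$h(s+\alpha)\ge h(s)\wedge h(a+\alpha)=h(s),\tag{4}$$
with equality only if $[s,s+\alpha]$ is balanced. In the same way, $h(s+\alpha)\le h(s)$ for $s\ge a$.

The left endpoints of the balanced intervals of length $\alpha$ form a closed interval. We have shown that $L([s,s+\alpha])$ decreases strictly to the left of this interval, is constant on it, and increases strictly to its right. Under the constraint $u-\alpha\le s\le u$, the minimizers are therefore the $I_c(u,\alpha)$. The formula for $B_x$ follows.

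For the derivative, suppose $u\le p_1$; otherwise interchange left and right. Let $\beta_0$ be the least $\beta$ with $u\in J_0(\beta)$. For $\beta\le\beta_0$ we have $I_0(u,\beta)=[u,u+\beta]$. On this range $S_x$ has derivative $1/h(u+\beta)$, which equals $1/\gamma(u,\beta)$ by (4).

For $\beta_0\le\beta<\beta'$, the difference $S_x(\beta')-S_x(\beta)$ is the integral of $1/h$ over $J_0(\beta')\setminus J_0(\beta)$. This set has measure $\beta'-\beta$, and on it $\gamma(u,\beta')\le h\le\gamma(u,\beta)$. By continuity of $\gamma$, the derivative on this range is again $1/\gamma(u,\beta)$. If $0<\beta_0<1$, the two one-sided derivatives at $\beta_0$ agree. □

The formula $S_x(\beta)=L(I_0(u,\beta))$ extends $S_x$ to $[0,1]$, where it increases continuously and strictly from 0 to $L([0,1])\le\infty$. In the second infimum in (2), it suffices to consider the finitely many intervals spanned by $u$ and some of the observations. Let $\hat I$ be a minimizer among them. Since $L(\hat I)<\infty$ and $\hat I\ne[0,1]$, there is a unique $V=V_{n,x}(\alpha)\in[0,1)$ with
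$$S_x(V)=L(\hat I)=S_{n,x}(\alpha).\tag{5}$$
On the original scale, $\hat I$ and $I_c(u,V)$ are the two intervals of equal length mentioned in Section 1.

**Lemma 2** *Let $[s,t]=I_c(u,V)$ for any $c\in[0,1]$. Then $|\hat I|\le V$ and $G_n((s,t))<\alpha$. Consequently,*
$$-W_n(\hat I)\ \le\ n^{1/2}(V-\alpha)\ \le\ -\sup_{0\le c\le1}W_n(I_c(u,V))+2n^{-1/2}.\tag{6}$$

**Proof:** If $|\hat I|>V$, then $L(\hat I)\ge S_x(|\hat I|)>S_x(V)$, contrary to (5).

Suppose $G_n((s,t))\ge\alpha$. Then $u$ and the observations in $(s,t)$ span a proper closed subinterval of $[s,t]$ with $G_n$-mass at least $\alpha$. Its value of $L$ is less than $L([s,t])=S_{n,x}(\alpha)$, contrary to (2).

Thus $G_n(\hat I)-|\hat I|\ge\alpha-V$. Since the observations are distinct, also $G_n([s,t])-(t-s)\le\alpha+2/n-V$. These two inequalities give (6). □

In the next statement $n$ may run through a subsequence, and the limit point may lie on the boundary of the square.

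**Proposition 1** *Let $u_n=F(x_n)$, $0<\alpha_n<1$ and $V_n=V_{n,x_n}(\alpha_n)$. If $(u_n,\alpha_n)\to(u,\alpha)\in[0,1]^2$, then*
$$n^{1/2}(V_n-\alpha_n)\to-\overline W(u,\alpha).$$

**Proof:** By compactness, it is enough to prove this along subsequences on which the empirical minimizers $\hat I_n$ converge, say to $I$. By (3) the $W_n$ are uniformly bounded, so (6) gives $V_n\to\alpha$. Since
$$\alpha_n-n^{-1/2}W_n(\hat I_n)\le|\hat I_n|\le V_n,$$
the interval $I$ has length $\alpha$. It also contains $u$.

We claim that $I=I_c(u,\alpha)$ for some $c$. If $u$ or $\alpha$ belongs to $\{0,1\}$, only one member of $\mathbb J$ has length $\alpha$ and contains $u$, and the claim follows. Otherwise, pass to the limit in (5), which reads $L(\hat I_n)=L(I_0(u_n,V_n))$. This gives $L(I)=L(I_0(u,\alpha))$, and the claim follows from Lemma 1 at $x=F^{-1}(u)$.

By (3), the lower bound in (6) now tends to $-W(I)\ge-\overline W(u,\alpha)$. By (3) and the continuity of $\overline W$, the upper bound tends to $-\overline W(u,\alpha)$. □

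**Proof of Theorem 1:** By (5), Lemma 1 and the mean value theorem, there is a $\theta\in(0,1)$ between $\alpha$ and $V$ such that
$$Q_{n,x}(\alpha)+B_x(\alpha)=\frac{\gamma(u,\alpha)}{\gamma(u,\theta)}\,n^{1/2}(V-\alpha)+\overline W(u,\alpha).\tag{7}$$
Fix an outcome and suppose that the supremum in the theorem does not tend to 0. Along a subsequence, we can then choose $(x_n,\alpha_n)$ at which (7) stays bounded away from 0, with $(u_n,\alpha_n)\to(u,\alpha)$ and $0<\alpha<1$. By Proposition 1, the corresponding $\theta_n$ tend to $\alpha$. Since $\gamma$ is continuous and positive at $(u,\alpha)$, the ratio in (7) tends to 1. Proposition 1 now shows that (7) tends to 0, a contradiction. □

For Theorem 2 we must also allow the limits $\alpha=0$ and $\alpha=1$. There $\overline W$ vanishes, so it suffices to keep the ratio in (7) bounded. For $K>e$ let
$$E_{n,K}=\{G_n([0,v])\le Kv\ \text{ and }\ G_n([1-v,1])\le Kv\ \text{ for all }v\ge0\}.$$
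If this event fails, then for some $1\le k\le n$ one of the two end intervals of $[0,1]$ of length $k/(Kn)$ contains at least $k$ observations. Hence
$$\mathbb P(E_{n,K}^c)\le2\sum_{k=1}^n\binom nk\Big(\frac{k}{Kn}\Big)^k\le2\sum_{k\ge1}\Big(\frac eK\Big)^k=\frac{2e}{K-e}.\tag{8}$$

**Lemma 3** *Assume (D). On $E_{n,K}$, the ratio in (7) is at most $C_{4K}$ for all $x$ and all $0<\alpha<1$.*

**Proof:** Put $r(\beta)=(1-\beta)\wedge(\beta+\rho(u))$. Every $[s,t]\in\mathbb J$ of length $\beta$ that contains $u$ satisfies
$$\tfrac12r(\beta)\le\rho(s)\vee\rho(t)\le r(\beta).$$
The upper bound holds because $s$ and $1-t$ are at most $1-\beta$ and $\rho$ is 1-Lipschitz. For the lower bound, if $s\le1/2\le t$, then $\rho(s)+\rho(t)=1-\beta$. If $t<1/2$, then $2\rho(t)=2t\ge\beta+u$. The case $s>1/2$ is symmetric.

By Lemma 2, $\hat I$ lies in both $[0,u+V]$ and $[u-V,1]$. Writing $[s,t]=I_0(u,V)$ and using Lemma 2 again, we find on $E_{n,K}$ that
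$$\alpha\le G_n(\hat I)\le K(V+\rho(u)),\qquad 1-\alpha\le G_n([0,s])+G_n([t,1])\le K(1-V).$$
The resulting bounds on $\alpha$ and $1-\alpha$ hold trivially with $\alpha$ in place of $V$, and hence also with $\theta$ in place of $V$. Therefore $r(\alpha)\le2Kr(\theta)$.

Let $w$ be an endpoint of $I_0(u,\theta)$ with $\rho(w)\ge r(\theta)/2$. Each endpoint $v$ of $I_0(u,\alpha)$ has $\rho(v)\le r(\alpha)\le4K\rho(w)$. By (D),
$$\gamma(u,\alpha)\le C_{4K}h(w)\le C_{4K}\gamma(u,\theta).\qquad\square$$

**Lemma 4** *Conditions (B) and (C) imply (D).*

**Proof:** If $h(0)>0$, take $C_K=\max h/h(0)$. So let $h(0)=0$; then only $v,w\in(0,1)$ need to be considered. Condition (B) gives $|(\log h)'(v)|\le M/(v(1-v))\le2M/\rho(v)$. For $v,w$ both in $(0,1/2]$ or both in $[1/2,1)$, it follows that
$$\Big|\log\frac{h(v)}{h(w)}\Big|\le2M\,\Big|\log\frac{\rho(v)}{\rho(w)}\Big|.\tag{9}$$

For small $v$, write $\{h\ge h(v)\}=[v,1-v']$. By the proof of Lemma 1, this balanced interval corresponds to the shortest interval of probability $\alpha=1-v-v'$. Thus $\lambda_\alpha=v/(v+v')$, and by (C), $\log(v/v')$ stays bounded as $v\downarrow0$. Since $h(v)=h(1-v')$, (9) shows that $\log(h(v)/h(1-v))$ is bounded near 0. By symmetry and continuity, it is bounded on $(0,1)$.

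It therefore suffices to check (D) for $v,w\in(0,1/2]$. If $w\le v\le Kw$, then (9) gives $h(v)\le K^{2M}h(w)$. If $v\le w$, unimodality gives $h(w)\ge h(v)\wedge h(1/2)\ge h(v)\,h(1/2)/\max h$. □

**Proof of Theorem 2:** By Lemma 4 we may assume (D). Let $\Delta_n$ be the supremum in the theorem. It is measurable, because $Q_{n,x}(\alpha)+B_x(\alpha)$ is continuous in $x$ and left-continuous in $\alpha$. We claim that for every $K>e$,
$$\Delta_n1_{E_{n,K}}\to0\quad\text{a.s.}\tag{10}$$

Fix an outcome and suppose not. Along a subsequence on which $E_{n,K}$ occurs, choose $(x_n,\alpha_n)$ at which (7) stays bounded away from 0, with $(u_n,\alpha_n)\to(u,\alpha)\in[0,1]^2$. The proof of Theorem 1 excludes $0<\alpha<1$. If $\alpha\in\{0,1\}$, then $\overline W(u_n,\alpha_n)\to0$, and $n^{1/2}(V_n-\alpha_n)\to0$ by Proposition 1. The ratio in (7) is bounded by Lemma 3, so (7) tends to 0. This contradiction proves (10).

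By (8) and (10), for every $\varepsilon>0$,
$$\limsup_{n\to\infty}\mathbb P(\Delta_n>\varepsilon)\le\frac{2e}{K-e}.$$
Letting $K\to\infty$ finishes the proof. □
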